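\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\len}{\operatorname{len}}
\newcommand{\br}{\operatorname{br}}
\newcommand{\conv}{\operatorname{conv}}

\title{Undecidability of Bellman's Lost-in-a-forest Problem for Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Bellman's lost-in-a-forest problem has no general algorithmic solution, even for simple polygons. No algorithm can take a polygon with rational vertices and return a path that lies within a small fixed relative distance of some shortest escape path. This answers a question of Canel. It is also undecidable whether Zalgaller's caliper is optimal for such a polygon. For polygons with a bounded number of algebraic vertices, it is undecidable whether a straight walk is optimal, and whether the polygon covers all unit arcs as in Moser's worm problem. Finally, for large $N$ there is no closed formula for the escape length of $N$-gons: this function is not definable in any o-minimal structure.
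\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG), Optimization and Control (math.OC), Logic (math.LO)

52A40 (Inequalities and Extremum Problems), 03D35 (Undecidability)

\tableofcontents

\section{Introduction}

Bellman's lost-in-a-forest problem \cite{Bellman,FW} concerns a walker who has a map but knows neither position nor heading. It asks:

\begin{quote}
Which is the shortest path that is certain to reach the boundary of a given forest, wherever it starts and in whatever direction?
\end{quote}

Exact answers are known for a few shapes. A segment is optimal for fat convex regions \cite{FW}, Zalgaller's caliper is optimal for the strip \cite{Zalgaller,AP}, and some triangles have been settled \cite{CM,TD}.

Recent work has looked for a general method. Deng \cite{Deng1,Deng2} discretizes the problem into traveling salesman problems with neighborhoods. He proves that their values increase to the optimum and that subsequences of their minimizers converge to shortest escape paths. He notes that the resulting two-sided certificates need not close at a finite stage. Canel \cite{Canel} shows that, after an arbitrarily small perturbation of the forest, the optimal length is computable and an optimal path is computable in the limit. He asks \cite[Section 4.2]{Canel} whether an algorithm can find an optimal path to within a guaranteed error, and suggests that a piecewise linear boundary might help.

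The contribution of this paper is to show that no such algorithm exists, even when the forest is a simple polygon given exactly. We also rule out a general test of optimality, a general test for worm covers, and a general formula. To our knowledge these are the first undecidability results for either problem. The polygons we construct are not convex, and the results do not exclude approximating the optimal \emph{length}.

Two ideas are borrowed. Checking a computation by local rules on its space--time diagram comes from the domino problem \cite{Berger}. The length estimate in Lemma~\ref{lem:length} uses the ``ledger'' method of Temerev and Doria \cite{TD}.

\section{General method connecting escape paths, curve covering, and Turing machines}

\begin{definition}[Escape path]
A \emph{motion} is a rotation followed by a translation. A rectifiable path \emph{fits} in a set if some motion takes it into that set. A \emph{forest} is a closed simple polygon $P$. An \emph{escape path} is a path that does not fit in the interior of $P$. The least length of an escape path is $L(P)$. It is attained, by the Arzel\`a--Ascoli theorem \cite[Theorem 2]{Deng2}.
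\end{definition}

Write $u(\theta)=(\cos\theta,\sin\theta)$. A path $\gamma$ has support function $h(\theta)=\max_t\langle\gamma(t),u(\theta)\rangle$ and breadth $\br(\theta)=h(\theta)+h(\theta+\pi)$.

\begin{definition}[Caliper]
Let $\varphi=0.2900\ldots$ and $\chi=0.6089\ldots$ satisfy
\[
\sin\chi=2\sin\varphi,\qquad \frac{\cos\chi}{2\cos\varphi}+\sin\chi=1 .
\]
The \emph{caliper} $Z:[0,1]\to\R^2$ runs at constant speed from $A=(0,0)$ through $C=(\frac12\sec\varphi,1)$ to $B=(\sec\varphi,0)$. Its right half consists of the segment from $C$ to $u(\chi)$, the arc of the unit circle from $u(\chi)$ to $u(\varphi)$, and the segment from $u(\varphi)$ to $B$. Both segments are tangent to the arc. Its left half is the mirror image. Its length is
\[
\zeta=2(\chi-\varphi)+2\cos\chi=2.27829\ldots
\]
\end{definition}

We use the solution of the strip problem \cite{Zalgaller,AP} in this form: $Z$ has breadth at least $1$ in every direction, and up to congruence and reparametrization it is the only such path of length at most $\zeta$.

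\begin{theorem}[Shortest escape paths cannot be computed]\label{thm:path}
There is a constant $\varepsilon_0>0$ for which no algorithm does the following: given a forest $Q$ with rational vertices, return a rational polygonal path within Hausdorff distance $\varepsilon_0L(Q)$ of some shortest escape path for $Q$. Moreover, it is undecidable whether $L(Q)=\zeta$, even when $Z$ is known to be an escape path for $Q$.
\end{theorem}

\begin{theorem}[Optimality of the straight path is undecidable]\label{thm:straight}
There are an integer $N$, an undecidable computably enumerable set $E$, and a computable sequence of forests $P_n$, $n\ge6$, as follows. Each $P_n$ has at most $N$ vertices, with coordinates in $\Q(\sqrt[3]2)$, and the unit segment is an escape path for it.
\begin{enumerate}
\item[(a)] If $n\notin E$, every path of length less than $1$ fits in the interior of $P_n$. Thus $L(P_n)=1$.
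\item[(b)] If $n\in E$, some simple polygonal path of length less than $1$ does not fit in the closed polygon $P_n$. Thus $L(P_n)<1$.
\end{enumerate}
\end{theorem}

Both proofs write a computation on a circle, with tape cell $i$ at time $t$ stored at position $i\delta+t\tau$, up to an offset. The circle is later identified with short pieces of the path.

\begin{definition}[Rule system]
Let $\Sigma=\Sigma_0\sqcup\Sigma_1$ be a finite set. A \emph{rule} is a tuple $(a,b,c,k)$ with $a,b$ in one part of $\Sigma$, $c$ in the other, and $k\in\{0,1,2,3\}$. Let $1,\delta,\tau$ be linearly independent over $\Q$. An \emph{atom} is an element of $\Sigma\times\R/\mathbb Z$. The rule, applied at $s$, derives
\[
(c,\ s+k\delta+\tau)\quad\text{from the premises}\quad(a,s),\ (b,s+\delta).
\]
For a word $a_0\dots a_{\ell-1}$ and an offset $s_0$, put $D_0=\{(a_i,s_0+i\delta)\}$. Let $D_{t+1}$ be the set of atoms derived from two premises in $D_t$.
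\end{definition}

Our Turing machines are deterministic and have a one-way infinite tape. A configuration is a word ${\vdash}x_1\dots x_j{\dashv}$ with exactly one \emph{head letter}, which records the state and the scanned symbol. The head never moves onto $\vdash$.

\begin{lemma}[Simulation]\label{lem:rules}
Every Turing machine has a finite rule system such that, for each initial configuration of length $\ell$:
\begin{enumerate}
\item[(a)] $|D_t|\le\ell+t$. If the machine runs forever, every $D_t$ is nonempty. If it halts, $D_t$ is empty for large $t$.
\item[(b)] If atoms of $D_t$ and $D_{t'}$ have positions that differ by $0$ or $\delta$, then $t=t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Positions in $D_t$ have the form $s_0+i\delta+t\tau$. By independence, the position determines the cell $i$ and the time $t$. This proves (b).

Let $\Sigma_0$ consist of the letters and $\Sigma_1$ of the pairs $[xx']$ of letters. Include all rules $(x,x',[xx'],0)$. For each triple $xx'x''$ that can occur in a configuration and has no halting head letter, include rules with premises $[xx'],[x'x'']$ and these conclusions:
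\begin{itemize}
\item the next letter of the middle cell, with $k=1$;
\item $\vdash$ with $k=0$, if $x={\vdash}$;
\item $\dashv$ with $k=2$, if $x''={\dashv}$ and $x'$ is not a head letter;
\item a new blank cell with $k=2$, carrying the head if it moves right, and $\dashv$ with $k=3$, if $x''={\dashv}$ and $x'$ is a head letter.
\end{itemize}
By induction, $D_{2j}$ spells the $j$th configuration and $D_{2j+1}$ lists its adjacent pairs, until the machine halts. If the $j$th configuration is halting, then $D_{2j+2}$ has no head letter and the head's cell is vacant. From then on letters are only copied. Among the cells of that configuration, a vacant cell stays vacant and its neighbors become vacant two steps later. So all cells are eventually vacant.
\end{proof}

\section{Proof that shortest escape paths cannot be computed}

The proof of Theorem~\ref{thm:path} has six steps. (1) Near the caliper, length is bounded below by an integral of the support function. (2) Convex rooms impose inequalities on that function. (3) These inequalities can simulate a rule system. (4) A halting computation gives a path shorter than the caliper. (5) An infinite computation gives no saving. (6) Every shortest path reveals which of two computations halts.

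Fix disjoint computably enumerable sets $E_1,E_2$ such that no decidable set contains $E_1$ and avoids $E_2$ (see \cite{Soare}). Fix a machine and computable configurations $\omega_1(n),\omega_2(n)$ such that it halts from $\omega_j(n)$ exactly when $n\in E_j$. We use its rule system with offset $s_0=0$. Constants do not depend on $n$ unless we say so. They can therefore be built into an algorithm even when they are found by compactness.

\medskip
(1). We first bound the length of paths near the caliper.

Call $\gamma:[0,1]\to\R^2$ \emph{$\rho$-normal} if it is $\zeta$-Lipschitz, $\|\gamma-Z\|_\infty\le\rho$,
\[
h(\pi+\varphi)=h(\pi+\chi)=0,
\]
and its lowest height is attained both on $[0,\frac12]$ and on $[\frac12,1]$. For such a path put $v=h-1$ on $[\varphi,\chi]$, so that $|v|\le\rho$. Sublinearity of support functions gives
\begin{equation}\label{eq:back}
h(\theta+\pi)\le0\qquad(\varphi\le\theta\le\chi).
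\end{equation}

\begin{lemma}[Normal position]\label{lem:normal}
For each $\rho>0$ there is a rational $\eta\in(0,1)$ such that every path of length at most $\zeta$ with $\min\br\ge1-\eta$ becomes $\rho$-normal after a motion and a reparametrization, possibly reversing its direction.
\end{lemma}

\begin{proof}
Use constant speed. By the Arzel\`a--Ascoli theorem, the uniqueness of $Z$ and its mirror symmetry, such paths can be moved uniformly close to $Z$ as $\eta\to0$. Small rotations in the two senses make one half or the other strictly lower, so an intermediate rotation equalizes their lowest heights. A small translation gives the two support values.
\end{proof}

\begin{lemma}[Length bound]\label{lem:length}
For small $\rho$, every $\rho$-normal path with $\br\ge1$ on $[\pi-\chi,\pi-\varphi]\cup\{\pi/2\}$ satisfies
\[
\len\gamma\ge\zeta+\int_\varphi^\chi v(\theta)\,d\theta .
\]
\end{lemma}

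\begin{proof}
Let $\mu$ be the sum of three measures on directions:
\begin{itemize}
\item $\mu_A$ has mass $\cos\chi$ at $-\pi/2$, and mass $\tan\frac{\chi-\varphi}2$ at each of $\pi+\varphi$ and $\pi+\chi$;
\item $\mu_B$ has mass $\cos\chi$ at $-\pi/2$, and density $1$ on $[-\chi,-\varphi]$;
\item $\mu_C$ has mass $2\cos\chi$ at $\pi/2$, and density $1$ on $[\varphi,\chi]\cup[\pi-\chi,\pi-\varphi]$.
\end{itemize}
The hypotheses give $\int h\,d\mu\ge\zeta+\int v$. Call the integral of $u$ against a measure its \emph{resultant}. Since $\sin\chi=2\sin\varphi$, the three resultants are $(-\sin\varphi,-\cos\varphi)$, $(\sin\varphi,-\cos\varphi)$ and $(0,2\cos\varphi)$. Their sum is zero.

Attach to each direction the first time at which $\gamma$ attains its support value. For the masses at $-\pi/2$, use instead a lowest point in the first half for $\mu_A$ and in the second half for $\mu_B$. Let $R(t)$ be the resultant of the mass whose time exceeds $t$. By Fubini's theorem,
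\[
\int h\,d\mu=\int_0^1\langle\gamma'(t),R(t)\rangle\,dt .
\]
It suffices to prove $|R(t)|\le1$.

For small $\rho$, comparison with $Z$ shows that $\mu_A$ has times below $1/4$ and $\mu_B$ has times above $3/4$. The other directions with time at most $1/4$ lie in $[\pi-\chi,\pi-\varphi]$, and those with time at least $3/4$ lie in $[\varphi,\chi]$.

The resultant of $\mu_B$ equals $-\frac12\int_\varphi^{\varphi+\pi}u$, and that of the mass at $\pi/2$ equals $\int_\chi^{\pi-\chi}u$. So for $1/4\le t\le3/4$,
\begin{equation}\label{eq:signs}
R(t)=\tfrac12\int_\varphi^{\varphi+\pi}\pm u(\theta)\,d\theta
\end{equation}
with measurable signs. Its inner product with a unit vector is at most $\frac12\int_0^\pi|\cos\theta|\,d\theta=1$.

For $t>3/4$, the mass involved is part of $\mu_B$ together with part of $[\varphi,\chi]$. If it omits the point $-\pi/2$, it totals at most $2(\chi-\varphi)<1$. Otherwise, add the missing part of $[-\chi,-\varphi]$. Since $2\chi<\pi/2$, the added directions make acute angles with all those present, so the norm does not decrease. The result has the form \eqref{eq:signs}.

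For $t<1/4$, apply the mirror argument to the mass with time at most $t$, whose resultant is $-R(t)$. Here we use $2\tan\frac{\chi-\varphi}2+\chi-\varphi<1$.
\end{proof}

(2). We next construct rooms and join them into a forest.

Call $\theta$ a \emph{rational angle} if $u(\theta)\in\Q^2$. These angles form a dense subgroup of $\R$. The numbers $\frac{2+i}{2-i}$, $\frac{3+2i}{3-2i}$, $\frac{4+i}{4-i}$ are multiplicatively independent, by unique factorization in $\mathbb Z[i]$. Taking powers gives triples of arbitrarily small positive rational angles that are linearly independent over $\Q$.

The \emph{registers} are the elements of $\Sigma$, two seeds $o_1,o_2$, and a switch $*$. Choose a rational $W>0$ and a rational angle $N_a$ for each register, so that the intervals $[N_a-5W,N_a+5W]$ are disjoint and lie in $[0.349,0.351]$. Choose a rational angle $d$ with $|2d-0.2|<0.001$.

Only the identity motion takes $Z$ into $\conv Z$. So we can choose independent rational angles $w,w\delta,w\tau$, with $0<w\le W$ so small that the following holds. Every motion taking $Z$ into the $12w$-neighborhood of $\conv Z$ has rotation angle and translation part of size less than $W/2$.

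Let $U$ be a rational convex polygon between the $10w$- and $11w$-neighborhoods of $\conv Z$. Fix $\rho\le w/100$ so small that Lemma~\ref{lem:length} applies and the bottom edge of the hull of a $\rho$-normal path is its unique edge longer than $1$. This is possible because the base of $\conv Z$ has length $1.04\ldots$ and its other edges are shorter than $0.53$. Take $\eta$ from Lemma~\ref{lem:normal}.

A \emph{room} is the intersection of $U$ with a region of one of three types. Each type has a \emph{condition}, which depends on a rotation angle $\alpha$. The defining angles are rational angles, and in (M) and (O) they lie in $[0.3,0.6]$.
\begin{enumerate}
\item[(S)] Let $Z$ have breadth $1$ in direction $\theta$. The region is a rational strip of width $1$ normal to $u(\theta)$, with edges within $w$ of the supporting lines of $Z$. The condition is $\br(\theta+\alpha)\ge1$.
\item[(M)] Let $\theta_1,\theta_2\le m-0.04$ and $\theta_0\ge m+0.04$, where $\theta_1=\theta_2$ is allowed. The region is given by $\langle z,u(m)\rangle\ge0$ and $\langle z,u(\theta_i)\rangle\le1$ for $i=0,1,2$. The condition is
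\[
v(\theta_0+\alpha)\ge\min_{i=1,2}\bigl(-g_i\,v(\theta_i+\alpha)\bigr),\qquad g_i=\frac{\sin(\theta_0-m)}{\sin(m-\theta_i)} .
\]
\item[(O)] Let $m_1<\theta_1,\theta_2<m_2$, and let $\nu>0$ be rational. The region is given by $\langle z,u(m_i)\rangle\ge0$ for $i=1,2$, $\langle z,u(\theta_1)\rangle\le1$ and $\langle z,u(\theta_2)\rangle\le1+\nu$. The condition is
\[
v(\theta_1+\alpha)\ge0\quad\text{or}\quad v(\theta_2+\alpha)\ge\nu .
\]
\end{enumerate}

\begin{lemma}[Rooms impose their conditions]\label{lem:rooms}
\textup{(a)} A $\rho$-normal path that violates the condition of a room for some $|\alpha|\le w$ fits in the interior of that room.

\textup{(b)} Suppose a path has equality in \eqref{eq:back} and satisfies the condition at some $|\alpha|\le W$. Then no translate of its rotation by $-\alpha$ lies in the interior of the room.
\end{lemma}

\begin{proof}
Rotation by $-\alpha$ changes the support function to $h(\cdot+\alpha)$. For (M), translation by $t\,u(m+\pi/2)+t'u(m)$ adds $t\sin(\theta_i-m)+t'\cos(\theta_i-m)$ to the support value at $\theta_i$. With $t'=0$, the three inequalities at the $\theta_i$ hold strictly if and only if
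\[
\max_{i=1,2}\frac{v(\theta_i+\alpha)}{\sin(m-\theta_i)}<t<-\frac{v(\theta_0+\alpha)}{\sin(\theta_0-m)} .
\]
Such a $t$ exists exactly when the condition fails. In (a) it satisfies $|t|<w$, and by \eqref{eq:back} a tiny $t'>0$ makes the remaining inequality strict. In (b) that inequality forces $t'>0$, which only increases the three support values.

For (O), in (a) use a tiny translation along $u(\theta_1)$. In (b) the translation has positive inner product with $u(m_1)$ and $u(m_2)$, hence with $u(\theta_1)$ and $u(\theta_2)$. For (S), part (b) is immediate, and in (a) a translation of length at most $4w$ suffices.

In all cases of (a), the rotated path is within $2w$ of $Z$ and is translated by at most $4w$. It therefore stays in the interior of $U$.
\end{proof}

Let $T$ be a horizontal $3\times(1-\eta)$ rectangle with its right side on the vertical axis. From the midpoint of that side draw a ray to the right, the \emph{spine}. Place them so that the spine has a rational height, below $U$ and above $-12w$. The \emph{tooth} is the vertical segment from the spine to $(\frac12,\frac1{10})$. Its top is interior to every room, and its distance from $Z$ exceeds $0.4$. Let $V$ be the union of $T$, the spine, and the translates of $U\cup\text{tooth}$ by $(10k,0)$ for $k\ge1$.

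Every copy of $Z$ in $V$ lies in one of these translates. Indeed, $Z$ is a simple arc with no right-angled corner, so it cannot turn from the spine into a tooth. The only other possibility is that it lies in $T\cup\text{spine}$. It is too broad for $T$, so one of its end segments would lie on the line of the spine. The other endpoint of $Z$ is at distance $1$ from that line, which is impossible.

The choice of $w$, compactness and periodicity now give a rational $\rho_1>0$ with this property. If a path within $\rho_1$ of $Z$ is moved into the $\rho_1$-neighborhood of $V$, then the motion differs from a translation by some $(10k,0)$ by less than $W$, in angle and in translation part. We also take $\rho_1$ smaller than the distance from $U$ to the spine.

Given a finite list of rooms, put the $k$th room in place of the $k$th copy of $U$. Keep $T$, and thicken the teeth of these rooms and the needed part of the spine to rectangles of width $\rho_1$. The result is a simple polygon with rational vertices. It has two properties.
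\begin{enumerate}
\item[(N)] Every escape path of length at most $\zeta$ can be made $\rho$-normal, and then satisfies all conditions for $|\alpha|\le w$.
\item[(E)] A path within $\rho_1$ of $Z$ that has equality in \eqref{eq:back} and satisfies all conditions for $|\alpha|\le W$ is an escape path.
\end{enumerate}
For (N), the path does not fit in the interior of $T$, so $\min\br\ge1-\eta$. Apply Lemmas~\ref{lem:normal} and \ref{lem:rooms}(a). For (E), a copy in the interior of the forest is close to some $Z+(10k,0)$, so it misses the teeth. Being connected, it lies in the interior of the $k$th room. This contradicts Lemma~\ref{lem:rooms}(b).

\medskip
(3). We now choose the rooms of the forest $Q_n$.

For each register $a$, write
\[
x_a(s)=-v(N_a+s),\qquad y_a(s)=v(N_a+2d+s).
\]
The directions $N_a+s$ and $N_a+2d+s$ with $|s|<4W$ form the \emph{zones}.

Suppose $v$ is smooth, supported in the zones, and $1+v+v''>0$. Adding $v$ to the support function of $Z$ replaces the right circular arc by the convex arc $(1+v)u+v'u'$. Call the resulting path $Z_v$. It has length $\zeta+\int v$ and equality in \eqref{eq:back}.

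Fix a smooth $\psi:\R\to[0,1]$, equal to $1$ on $[-2W,2W]$ and supported in $(-3W,3W)$. Fix a rational $\nu\in(0,w]$ so small that $x_*=y_*=\pm\nu\psi$, with all other registers zero, defines a path $Z_v$ at distance less than $\rho_1$ from $Z$. Let $\ell$ bound the lengths of $\omega_1(n)$ and $\omega_2(n)$. Compute rationals $K$ and $\kappa$, depending on $n$, with
\[
K\ge\frac{9W}{w}(\ell+1),\qquad 0<\kappa\le\min\Bigl(\frac1{2K},\frac{\nu^2}{100}\Bigr).
\]
Write $[s]\in[0,w)$ for the residue of $s$ modulo $w$. We impose five families of conditions.
\begin{enumerate}
\item[(C1)] $\br\ge1$ on $[\varphi,\chi]$ outside the zones, on $[\pi-\chi,\pi-\varphi]$, and at $\pi/2$.
\item[(C2)] For $|s|<4W$, we have $y_a(s)\ge x_a(s)$ if $a\in\Sigma\cup\{*\}$, and $y_{o_j}(s)\ge\lambda_jx_{o_j}(s)$ for $j=1,2$. Here $1-\kappa<\lambda_j<1$.
\item[(C3)] For each rule $(a,b,c,k)$ and $0\le s<w$,
\[
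y_c([s+w(k\delta+\tau)])\ge\min\bigl(g_1x_a(s),\ g_2x_b([s+w\delta])\bigr).
\]
\item[(C4)] If $a$ is the letter in cell $i$ of $\omega_j(n)$, then $y_a([s+wi\delta])\ge g_1x_{o_j}(s)$ for $|s|<4W$.
\item[(C5)] For $s$ in a finite $\nu/10$-dense set of rational angles in $(-4W,4W)$, and $|\alpha|\le w$,
\[
x_{o_1}(s+\alpha)>0\ \Rightarrow\ y_*(\alpha)\ge\nu,\qquad
x_{o_2}(s+\alpha)>0\ \Rightarrow\ x_*(\alpha)\le-\nu .
\]
\end{enumerate}
Family (C5) consists of finitely many conditions of type (O). For the others, cut the parameter range at the jumps of the residues, and then into pieces of length at most $w$. On each piece the directions involved move together and differ by rational angles. So one room, built at a rational angle in the piece, imposes the condition on the whole piece.

We use type (S) for (C1) and type (M) for (C2)--(C4). In (C2), take $m$ midway between the two directions, or slightly larger for a seed. In (C3) and (C4), take $m$ within $0.001$ of $0.4$. The coefficients $g_1,g_2$ then depend on the room but always lie in $[2,4]$.

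The resulting forest $Q_n$ is computable from $n$. By (E), $Z$ is an escape path for it.

\medskip
(4). We show that halting gives a shorter path.

\begin{lemma}[Halting]\label{lem:halt}
If $n\in E_j$, then $L(Q_n)<\zeta$.
\end{lemma}

\begin{proof}
Starting from $\omega_j(n)$, the set $\bigcup_tD_t$ is finite. Let $\beta\ge0$ be a smooth nonzero $w$-periodic function supported very close to $w\mathbb Z$. For $a\in\Sigma$, put
\[
x_a(s)=y_a(s)=\varepsilon\psi(s)\sum_t\ \sum_{(a,p)\in D_t}4^{t+1}\beta(s-wp).
\]
Put $x_{o_j}=\varepsilon\psi\beta$ and $y_{o_j}=\lambda_jx_{o_j}$, and let the other seed vanish. Put $x_*=y_*=\nu\psi$ if $j=1$, and $x_*=y_*=-\nu\psi$ if $j=2$. For small $\varepsilon>0$ this defines a path $Z_v$ within $\rho_1$ of $Z$, of length
\[
\zeta-(1-\lambda_j)\varepsilon\int\psi\beta<\zeta .
\]

We check the conditions for $|\alpha|\le W$. The directions tested by (C1) stay at least $3W$ from the centers of the zones, so the breadth there is that of $Z$. Family (C2) holds with equality, and (C5) holds by the choice of the switch.

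In (C3) all arguments stay where $\psi=1$. If either term of the minimum vanishes, there is nothing to prove. Otherwise, since the bumps are narrow, both terms come from the same point $r$ of the bumps of two atoms $(a,p)$ and $(b,p+\delta)$. By Lemma~\ref{lem:rules}(b) these lie in the same $D_t$, so the conclusion of the rule lies in $D_{t+1}$. The left side is then $\varepsilon4^{t+2}\beta(r)$, and the right side is no larger because $g_i\le4$.

In (C4) the left side is at least $4\varepsilon\beta(s)$, which again suffices. Now apply (E).
\end{proof}

(5). We show that an infinite computation gives no saving.

Let $\gamma$ be an escape path for $Q_n$ of length at most $\zeta$. By (N), we may take it to be $\rho$-normal and to satisfy (C1)--(C5). With integrals over $(-4W,4W)$, put
\[
S=\sum_{a\in\Sigma}\int(y_a-x_a),\qquad S_*=\int(y_*-x_*),\qquad X_j=\int x_{o_j}^+ ,
\]
where $x^+=\max(x,0)$. These numbers are nonnegative. By (C1) and \eqref{eq:back}, $v\ge0$ outside the zones. Lemma~\ref{lem:length} and (C2) therefore give
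\begin{equation}\label{eq:cost}
\len\gamma-\zeta\ge S+S_*-\kappa(X_1+X_2).
\end{equation}

\begin{lemma}[Not halting]\label{lem:nohalt}
If $n\notin E_j$, then $X_j\le KS$.
\end{lemma}

\begin{proof}
The function $\Delta(s)=\sum_{a\in\Sigma}(y_a-x_a)([s])$ is nonnegative and $w$-periodic. Its integral over a period is at most $S$. Starting from $\omega_j(n)$, every $D_t$ is nonempty. Put
\[
m_t(s)=\min_{(a,p)\in D_t}x_a^+([s+wp]),\qquad
\Delta_t(s)=\sum_{(a,p)\in D_t}\Delta(s+wp),
\]
and $m_{-1}=x_{o_j}^+$. Then
\[
m_t\ge2m_{t-1}-\Delta_t\qquad(t\ge0).
\]
This is trivial where $m_{t-1}=0$. Elsewhere, (C3), or (C4) when $t=0$, gives $y_a\ge2m_{t-1}$ at each atom of $D_t$, and $x_a\ge y_a-\Delta$ there.

Since $m_t\le\rho$ for all $t$, iteration gives $x_{o_j}^+\le\sum_{t\ge0}2^{-t-1}\Delta_t$. The interval $(-4W,4W)$ is covered by at most $9W/w$ periods. Hence
\[
X_j\le\frac{9W}{w}\,S\sum_{t\ge0}2^{-t-1}(\ell+t)\le KS.\qedhere
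\]
\end{proof}

(6). We finish the proof of Theorem~\ref{thm:path}.

If $n\notin E_1\cup E_2$, then \eqref{eq:cost} and Lemma~\ref{lem:nohalt} give $\len\gamma\ge\zeta$. With Lemma~\ref{lem:halt}, this shows that $L(Q_n)=\zeta$ exactly when $n\notin E_1\cup E_2$. That condition is undecidable, since otherwise $E_1$ would be decidable.

Now let $n\in E_j$, and let $\gamma$ be any shortest escape path, in $\rho$-normal position. Its length is less than $\zeta$, and Lemma~\ref{lem:nohalt} applies to the other seed. So \eqref{eq:cost} forces $X_j>0$. The function $v$ is $2$-Lipschitz because $|\gamma|\le2$. Applying (C5) with $|\alpha|\le\nu/10$ gives $y_*(0)\ge0.8\nu$ if $j=1$, and $x_*(0)\le-0.8\nu$ if $j=2$.

The function $y_*-x_*$ is nonnegative and $4$-Lipschitz. By \eqref{eq:cost}, its value $D\le2\rho$ at $0$ satisfies
\[
D^2/4\le S_*\le\kappa(X_1+X_2)\le\kappa\le\nu^2/100 .
\]
Thus $D\le0.2\nu$, and
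\begin{equation}\label{eq:switch}
y_*(0)\ge\nu/2\quad\text{if }n\in E_1,\qquad y_*(0)\le-\nu/2\quad\text{if }n\in E_2 .
\end{equation}

Let $\mathcal K_\pm$ be the set of hulls of $\rho$-normal paths with $\pm y_*(0)\ge\nu/2$. These sets are compact in the Hausdorff metric and do not depend on $n$. A motion taking a member of one to a member of the other must match their long bottom edges, so it is a translation. The normalization at $\pi+\varphi$ and $\pi+\chi$ makes it the identity, which is impossible. Hence, for some rational $\varepsilon>0$, the two sets are more than $4\varepsilon$ apart even after arbitrary motions.

Fix a finite list of rational convex polygons, each within $\varepsilon$ of a member of $\mathcal K_+$, that approximates every member within $\varepsilon$. Suppose an algorithm returned a rational polygonal path within $\varepsilon$ of a shortest escape path for $Q_n$. We could test whether some motion brings its hull within $2\varepsilon$ of a polygon on the list, because the first-order theory of the reals is decidable \cite{Tarski}. By \eqref{eq:switch}, the answer is yes for $n\in E_1$ and no for $n\in E_2$. This contradicts the choice of these sets. Since $L(Q_n)<3$, we may take $\varepsilon_0=\varepsilon/3$. \qed

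\section{Results for the straight path}

We prove Theorem~\ref{thm:straight}, with fresh notation. The computation is now stored in the heights of a nearly straight path. Reflex vertices test these heights as the path slides past them.

\medskip
(1). We first encode the input in one parameter, which keeps the number of vertices bounded.

Fix a machine for which the set $E$ of $n\ge6$ such that it halts from ${\vdash}1^nh_0\square{\dashv}$ is undecidable. Here $h_0$ is its initial head letter and $\square$ is a blank. Add a head letter $h_1$ with two instructions:
\[
{\vdash}1^jh_1{\dashv}\ \to\ {\vdash}1^{j+1}h_1{\dashv},\qquad
{\vdash}1^jh_1{\dashv}\ \to\ {\vdash}1^jh_0\square{\dashv}.
\]
In Lemma~\ref{lem:rules}, only the rules for triples $xh_1{\dashv}$ depend on which instruction is used. Allow these rules only at $s\in J=[0,\frac12]$ for the first instruction, and only at $s\in J=[\frac12,1]$ for the second. All other rules have range $J=[0,1]$.

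For rational $0<\lambda\le1/100$, put $\delta=\lambda\sqrt[3]2$ and $\tau=\lambda\sqrt[3]4$. Start from ${\vdash}h_1{\dashv}$ with offset $1/4$. The successive choices of instruction occur at the irrational positions
\[
\xi_j=\tfrac14+\tau+j(\delta+2\tau),\qquad j=0,1,\dots
\]
So the system writes $n(\lambda)=\min\{j:\xi_j>\frac12\}$ ones and then simulates the machine, as in Lemma~\ref{lem:rules}. The function $n(\lambda)$ is monotone and takes each value $n\ge6$ on an interval. Given $n$, choose a rational $\lambda$ with $n(\lambda)=n$. Then $\xi_0,\dots,\xi_n\in(\frac14,\frac35)$.

\medskip
(2). We construct the forest.

Each symbol $a$ is stored in three layers $l=1,2,3$, with signs $(\sigma_1,\sigma_2,\sigma_3)=(+,-,+)$. Choose rationals $w>0$ and $R_{a,l}$ so that the intervals $[R_{a,l}-w,R_{a,l}+2w]$ are disjoint and lie within $1/2000$ of these points:
\[
\begin{array}{c|ccc}
 & l=1&l=2&l=3\\\hline
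a\in\Sigma_0&0.10&0.12&0.14\\
a\in\Sigma_1&0.40&0.38&0.36
\end{array}
\]
The number of thin rooms below is at most a constant $M_0$. Fix a rational $H>0$ with $H\le\min(w,10^{-4})$ and $12HM_0\le1/100$. Choose a rational $\kappa\in(0,H]$ such that $2\kappa/w$ is less than the distance from $\{\xi_0,\dots,\xi_n\}$ to $\{0,\frac12,1\}$. Put $\eta=(\kappa/20)^2$.

To give a room a \emph{pin} of sign $\sigma$ at $x_0$ is to impose $\sigma y\le2|x-x_0|$. This cuts a notch with tip $(x_0,0)$.

\emph{Source rooms.} For each $(a,s)\in D_0$, with $0\le s<1$, and each $l$, take the hexagon
\[
|y|/1000\le x\le1-|y|/1000,\qquad|y|\le H,
\]
with a pin of sign $\sigma_l$ at $R_{a,l}+ws$.

\emph{Rule rooms.} Take a rule $(a,b,c,k)$ with range $J$, a layer $l$, and $i,i'\in\{0,1\}$. Let $[\alpha,\beta]$ be the set of $s\in J$ for which $s+\delta-i$ and $s+k\delta+\tau-i'$ lie in $[0,1]$, and discard the case where it is empty. Put $l'=1$ if $l=2$, and $l'=2$ otherwise. Set $\sigma=\sigma_l$ and
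\[
r=R_{a,l'},\qquad p=R_{b,l'+1}+w(\delta-i),\qquad q=R_{c,l}+w(k\delta+\tau-i').
\]
The room is $[-w\beta-\kappa,\,1-w\alpha+\kappa]\times[-H,H]$, with pins of sign $\sigma$ at $r$ and $q$, and of sign $-\sigma$ at $p$. Note that $\sigma_{l'}=-\sigma$ and $\sigma_{l'+1}=\sigma$. Also $p$ lies between $r$ and $q$, with
\[
0.23<|q-r|<0.31,\qquad g:=\frac{q-r}{p-r}\in[11,16].
\]

\emph{The large room} is the hexagon $G$ given by $|x|+|y|/2\le\frac12-\frac\eta8$ and $|y|\le\frac25$. Its vertices have norm less than $1/2$.

Move the center of $G$ to $(\frac12,\frac25)$. Stack the thin rooms below it by vertical translations, leaving gaps of height $10H$. Bridge each gap by a neck over $\frac12\le x\le\frac12+H$. This is the simple polygon $P_n$. Its number of vertices is bounded independently of $n$.

\begin{lemma}[Unit segments]\label{lem:segments}
Every unit segment in $P_n$ lies on the horizontal axis of a thin room and touches a pin. In particular, the unit segment is an escape path.
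\end{lemma}

\begin{proof}
Every point of a neck is within $0.9$ of all of $P_n$, so no endpoint lies in a neck. A segment crossing a neck has absolute slope at least $10$. It is then shorter than $1$, since $P_n$ has height at most $0.81$. So a unit segment lies in one room, and that room is not $G$.

In a source hexagon, all distances between vertices are less than $1$ except along the axis, because $H\le10^{-4}$. In a rule room, a unit segment spans the abscissae $r,p,q$. Its height times $\sigma$ is affine, nonpositive at $r$ and $q$, and nonnegative at $p$. So it vanishes.
\end{proof}

(3). We prove part (a). Let $\gamma$ have length less than $1$ and run from $(0,0)$ to $(X,0)$, where $X\ge0$. Put $e=1-X>0$.

\begin{lemma}[Paths with a short chord]
If $e\ge\eta$, then $\gamma$ fits in the interior of $G$.
\end{lemma}

\begin{proof}
Let $W_x,W_y$ be its horizontal and vertical extents. The total variation of $y$ is at least $2W_y$, so $W_x^2+4W_y^2<1$. If $W_y\ge2/5$, then $W_x<3/5$ and $W_y<1/2$, and it suffices to center the bounding box.

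Suppose $W_y<2/5$. For any subarc $\gamma_1$,
\[
\int_{\gamma_1}\bigl(dx\pm\tfrac12dy\bigr)-\tfrac38X
=\int_{\gamma_1}\tfrac58\,dx-\int_{\gamma\setminus\gamma_1}\bigl(\tfrac38dx\pm\tfrac12dy\bigr).
\]
The right side has absolute value less than $5/8$. So the ranges of $x+y/2$ and $x-y/2$ on $\gamma$ have length less than $1-3e/8$. Translate so that both ranges are centered at $0$. Then $|x|+|y|/2<\frac12-\frac\eta8$ on the path. The path meets $y=0$, since otherwise the two centers would differ. Hence also $|y|\le W_y<2/5$.
\end{proof}

Now assume that $e<\eta$ and that $\gamma$ is an escape path. The \emph{excess} of a subarc is its length minus its increment in $x$. Excess is nonnegative and additive, and its total is less than $e$. So any two points of $\gamma$ satisfy $|\Delta y|\le|\Delta x|+e$. Every point satisfies $-e/2<x<1$ and $X^2+4y^2<1$, so $\gamma$ lies within $\sqrt e$ of $[0,1]\times\{0\}$.

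For $0\le x\le1/2$, let $y(x)$ be the height of some point of $\gamma$ with abscissa $x$. The bound on $|\Delta y|$ gives the following test:
\begin{equation}\label{eq:cone}
\sigma(y_0-y(x_1))>|x_0-x_1|+e\quad\Longrightarrow\quad
\gamma\text{ misses }\{\sigma(y-y_0)\ge|x-x_0|\}.
\end{equation}

\begin{lemma}[Source inequality]\label{lem:source}
If a source room has its pin of sign $\sigma$ at $p$, then $\sigma y(p)>100e$.
\end{lemma}

\begin{proof}
Let $U,V\ge0$ be the maxima over $\gamma$ of $|y|/1000-x$ and $x-X+|y|/1000$. They are attained at points with $x<1/4$ and $x>3/4$, respectively. The first point precedes the second, since the excess is small. If the first point is $(x,y)$, the subarc up to it has excess at least
\[
\sqrt{x^2+y^2}-x\ge\tfrac{\sqrt3}2|y|-\tfrac32x\ge\tfrac32U .
\]
Similarly, the subarc after the second point has excess at least $\frac32V$. Hence $U+V<2e/3$.

Translate $\gamma$ by $(U+e/6,\,-150\sigma e)$. It then lies in the interior of the hexagon, because $0.15<1/6$, $\ 2/3+1/6+0.15<1$, and $\sqrt e+150e<H$. If $\sigma y(p)\le100e$, it also misses the closed notch, by \eqref{eq:cone}. This contradicts escape.
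\end{proof}

\begin{lemma}[Rule inequality]\label{lem:rule}
For every rule room and $s\in[\alpha,\beta]$,
\[
\sigma y(q+ws)\ge g\,\sigma y(p+ws)-(g-1)\,\sigma y(r+ws)-50ge .
\]
\end{lemma}

\begin{proof}
Take $\sigma=+$, as the other case is symmetric. Write $r',p',q'$ for the three shifted abscissae. If the inequality fails, then
\[
\Delta:=y(p')-(1-1/g)\,y(r')-y(q')/g>50e .
\]
The points $(r',y(r')+\Delta/2)$, $(p',y(p')-\Delta/2)$ and $(q',y(q')+\Delta/2)$ lie on a line of slope $m$, where $|m|\le10\sqrt e$. Rotate the room by $\arctan m$ and put the tip of the pin $r$ at the first point. The other tips are then within $0.31m^2/2\le16e$ of the other two points.

Each rotated notch lies in a quadrant as in \eqref{eq:cone}, with the same tip. Since $\Delta/2-16\sqrt2\,e>e$, the path misses all three closed notches. In the coordinates of the room, the path lies within $13\sqrt e<\kappa\le H$ of $[-ws,1-ws]\times\{0\}$. So it lies in the interior of the room, a contradiction.
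\end{proof}

Define the \emph{strength} of an atom $(a,s)$, with $0\le s<1$, as $\min_l\sigma_l\,y(R_{a,l}+ws)$. By Lemma~\ref{lem:source}, atoms of $D_0$ have strength above $100e$. Suppose both premises of an allowed rule have strength at least $A\ge100e$. By Lemma~\ref{lem:rule}, applied for each $l$, the conclusion has strength at least
\[
(2g-1)A-gA/2\ge2A .
\]
So atoms of $D_t$ have strength at least $2^t\cdot100e$. Strengths are at most $\sqrt e$, so $D_t$ is eventually empty and $n\in E$. This proves (a).

\medskip
(4). We prove part (b). Let $n\in E$, and let $D_t$ be empty for $t\ge T$.

Put $M=2\cdot40^T$, and take $\rho>0$ very small. For each symbol $a$, define a piecewise linear function $F_a$ on $\R/\mathbb Z$ as follows. For each $(a,s)\in D_t$, it equals $40^t$ within distance $(2t+1)\rho$ of $s$ and falls linearly to $-M$ at distance $(2t+2)\rho$. Elsewhere it equals $-M$. We claim that for every rule room,
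\begin{equation}\label{eq:strict}
F_c(s+k\delta+\tau)>gF_b(s+\delta)+(g-1)F_a(s)\qquad(\alpha-\kappa/w\le s\le\beta+\kappa/w).
\end{equation}

If either value on the right is $-M$, the right side is at most $-10M+16\cdot40^T<-M$. Otherwise $s$ and $s+\delta$ lie in the bumps of two atoms. There are finitely many atoms and $\rho$ is small, so these are $(a,s')$ and $(b,s'+\delta)$ for some $s'$. They lie in the same $D_t$.

The rule is allowed at $s'$. Indeed, if its range is restricted, then $s'$ is one of the $\xi_j$ and is within $2\kappa/w$ of $J$, so it lies in $J$. The conclusion therefore lies in $D_{t+1}$. Since $|s-s'|\le(2t+2)\rho$, the left side of \eqref{eq:strict} is $40^{t+1}$. The right side is at most $31\cdot40^t$, which proves the claim.

Choose a continuous piecewise linear $f$ on $[0,1]$ that vanishes near $0$, satisfies $f(1-x)=-f(x)$, and has
\[
f(R_{a,l}+ws)=\sigma_lF_a(s)\qquad(-1\le s\le2).
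\]
Let $\gamma_\varepsilon$ be the graph of $\varepsilon f$ over $[z,1-z]$, where $z=\varepsilon^{3/2}$. Its length is $1-2z+O(\varepsilon^2)$, which is less than $1$ for small $\varepsilon$.

Suppose $\gamma_\varepsilon$ fits in $P_n$ for a sequence $\varepsilon\to0$. Pass to a subsequence along which the motions converge. By Lemma~\ref{lem:segments}, the copies converge to a segment on the axis of one thin room, so they eventually lie in that room. Since $\gamma_\varepsilon$ is centrally symmetric, we may assume that the rotation angles $\omega$ tend to $0$.

In the coordinates of the room, let $\Lambda$ be the affine function whose graph is the image of the $x$-axis. If the image of $(x,\varepsilon f(x))$ has abscissa $\xi$, its height is exactly
\begin{equation}\label{eq:height}
\Lambda(\xi)+\varepsilon f(x)/\cos\omega .
\end{equation}

Suppose the room is a source room. Let $d$ be the sum of the absolute heights of the two endpoints, so $d\to0$ and $\omega=O(d)$. The slanted walls give
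\[
d/1000\le1-(1-2z)\cos\omega\le2z+O(d^2).
\]
Hence $d=O(z)=o(\varepsilon)$. Near the abscissa of the pin, $f$ equals the sign $\sigma$ of the pin. By \eqref{eq:height}, the copy has height $\sigma\varepsilon+o(\varepsilon)$ at that abscissa. It enters the notch, a contradiction.

Suppose the room is a rule room. The limit motion is translation by $(-ws,0)$, with $s$ in the range of \eqref{eq:strict}. The heights $Y_r,Y_p,Y_q$ of the copy at the three pins satisfy
\[
\sigma\bigl(Y_q-gY_p+(g-1)Y_r\bigr)\le0 .
\]
The term $\Lambda$ in \eqref{eq:height} cancels in this combination. Dividing by $\varepsilon$ and passing to the limit gives
\[
\sigma\bigl(f(q+ws)-gf(p+ws)+(g-1)f(r+ws)\bigr)\le0,
\]
which contradicts \eqref{eq:strict}. So $\gamma_\varepsilon$ does not fit in $P_n$ for small $\varepsilon$. This completes the proof of Theorem~\ref{thm:straight}. \qed

\section{Connection to Moser's worm problem}

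Moser's problem asks for a smallest region in which every arc of length $1$ fits (see \cite{FW}). Even checking a proposed region is impossible in general.

\begin{corollary}[Worm covers]
It is undecidable whether every unit arc can be rotated and translated into a given closed simple polygon. This remains true for polygons with at most $N$ vertices and coordinates in $\Q(\sqrt[3]2)$.
\end{corollary}

\begin{proof}
If $n\notin E$, every shorter subarc of a unit arc fits in $P_n$. By compactness of the set of motions involved, so does the whole arc. If $n\in E$, extend $\gamma_\varepsilon$ horizontally to length $1$. The resulting arc does not fit.
\end{proof}

\section{Extension to closed formulas and optimality certificates}

The known escape lengths of polygons are given by finite expressions, possibly involving roots of equations. Consider expressions built from algebraic operations, $\exp$, $\log$, and trigonometric functions on bounded intervals. Allow implicit definitions, finitely many cases, and minimization over finitely many real parameters. Every such expression is definable in the structure $\R_{\mathrm{an},\exp}$. That structure is \emph{o-minimal}: each of its definable subsets of $\R$ is a finite union of points and intervals \cite{DM}.

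\begin{corollary}[No general formula]
For all sufficiently large $N$, the escape length of a simple polygon with at most $N$ vertices, as a function of its vertices, is not definable in any o-minimal expansion of the real field.
\end{corollary}

\begin{proof}
Carry out the construction of Section~4 with a machine that halts exactly when $n$ is even. The same formulas define a semialgebraic family of polygons $P(\lambda,\kappa)$ for real $\lambda\in(0,1/100]$ and $\kappa\in(0,H]$. For rational $\lambda$, the proofs of (a) and (b) apply to every sufficiently small real $\kappa$. If $L$ were definable, so would be the set
\[
\{\lambda: L(P(\lambda,\kappa))<1\text{ for all sufficiently small }\kappa>0\}.
\]
This set contains a rational $\lambda$ exactly when $n(\lambda)$ is even. It therefore has infinitely many components.
\end{proof}

Theorem~\ref{thm:straight} also shows that the certificates of \cite[Theorem 8]{Deng2} cannot be replaced by ones that always prove exact optimality. Take any sound system of finite certificates that can be checked by an algorithm. If it certified every true statement $L(P_n)=1$, the complement of $E$ would be computably enumerable, and $E$ would be decidable. So for some $P_n$ the straight path is optimal and the system has no certificate of this fact.

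Our arguments leave open whether these results hold for convex polygons. They also leave open whether Theorem~\ref{thm:straight} holds with rational vertices, or when reflected copies of the path are allowed.

\begin{thebibliography}{99}
\bibitem{AP} A. Adhikari and J. Pitman, The shortest planar arc of width 1, \emph{Amer. Math. Monthly} 96 (1989), 309--327.
\bibitem{Bellman} R. Bellman, Minimization problem, \emph{Bull. Amer. Math. Soc.} 62 (1956), 270.
\bibitem{Berger} R. Berger, The undecidability of the domino problem, \emph{Mem. Amer. Math. Soc.} 66 (1966).
\bibitem{Canel} J. Canel, Bellman's forest problem and computability, arXiv:2609.31352 (2026).
\bibitem{CM} P. Coulton and Y. Movshovich, Besicovitch triangles cover unit arcs, \emph{Geom. Dedicata} 123 (2006), 79--88.
\bibitem{Deng1} Z. Deng, A general solution to Bellman's lost-in-a-forest problem, arXiv preprint (2024).
\bibitem{Deng2} Z. Deng, Proof and more variations of Bellman's lost-in-a-forest problem, arXiv:2606.13987 (2026).
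\bibitem{DM} L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, \emph{Israel J. Math.} 85 (1994), 19--56.
\bibitem{FW} S. R. Finch and J. E. Wetzel, Lost in a forest, \emph{Amer. Math. Monthly} 111 (2004), 645--654.
\bibitem{Soare} R. I. Soare, \emph{Recursively Enumerable Sets and Degrees}, Springer, 1987.
\bibitem{Tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.
\bibitem{TD} A. Temerev and A. Doria, The exact solution of Bellman's lost-in-a-forest problem for the golden gnomon, arXiv:2607.24483 (2026).
\bibitem{Zalgaller} V. A. Zalgaller, How to get out of the woods? On a problem of Bellman (in Russian), \emph{Mat. Prosveshchenie} 6 (1961), 191--195.
\end{thebibliography}

\end{document}
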